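# Diverse Metric Tours via Lossless Shortcutting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Goswami, Karthik C. S., Tsai, Tsai and Yang compute diverse approximate minimum spanning trees, and propose this as a step toward diverse traveling salesman tours. The usual way of turning a tree into a tour can destroy all of that diversity. We ask whether any of it has to be lost.

For metric lengths, with diversity measured by the sum of pairwise Hamming distances, the answer is no. Any $k$ spanning trees on $n\ge5$ points can be converted in polynomial time into $k$ tours with at least the same diversity and at most twice the total length. This theorem and its underlying operation give the following deterministic polynomial-time algorithms for metric instances, where tours may repeat unless they are required to be disjoint:

- A 2-approximation for the peripatetic salesman problem ($k$ edge-disjoint tours of minimum total length), for every feasible $k$. This ratio was known for $k=2$.
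- Given a budget on total length, $k$ tours within twice the budget that are at least as diverse as any $k$ tours within the budget.
- Given $c\ge1$, $k$ tours that are each $O(c)$-approximate and are at least as diverse as any $k$ $c$-approximate tours. If $k\le(n-2)/4$, each tour is $(1.5c+5.5)$-approximate. For larger $k$ the constant is absolute but large.

## 1 Introduction

A patrol that always follows the shortest tour is easy to predict. It is safer to alternate among several short tours that share few edges. With this example in mind, Gao et al. [12] study the problem of finding $k$ solutions, each within a factor $c$ of optimal, whose sum of pairwise distances is as large as possible. They give bi-approximations for minimum spanning trees, among other problems, and leave tours open.

In a metric space, one tree yields one tour by doubling and shortcutting. Doing this separately to $k$ trees can fail completely. Place the points on a circle and take edge-disjoint spanning trees, none of which crosses itself. Each of them can be shortcut to the same tour, the boundary polygon.

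This leads to our question: **must we give up any diversity at all to obtain tours in polynomial time?** There is reason to expect so. The general frameworks [11, 12, 13] all lose a factor in diversity. For knapsack and planar independent set, matching the optimal diversity is NP-hard even if $k=2$ and quality may be relaxed by any constant factor [11]. We show that metric tours behave differently.

### 1.1 Our Contributions

Our central result (Theorem 4 and Corollary 6) shortcuts $k$ trees simultaneously without decreasing their diversity. The table lists the algorithms we obtain. All assume metric lengths, and OPT is the length of a shortest tour.

| Tours we compare against | Range of $k$ | Our diversity | Our length |
|---|---|---|---|
| Edge-disjoint, total length $B$ | $k\le(n-1)/2$ | edge-disjoint | total $\le2B$ |
| Total length $\le B$ | all | no loss | total $\le2B$ |
| Average length $\le L$ | $k\le(n-2)/4$ | no loss | each $\le L+5.5\,\mathrm{OPT}$ |
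| Average length $\le L$ | all | average distance drops by $\le32/(n-3)$ | each $\le L+5.5\,\mathrm{OPT}$ |
| Average length $\le L$ | all | no loss | each $\le643L$ |

The last row also gives a constant-factor approximation for minimizing the longest of $k$ edge-disjoint tours. Some loss in length is unavoidable unless P = NP, since these problems contain metric TSP.

### 1.2 Simultaneous Shortcutting

We regard the $k$ graphs as colors, and shortcutting as moving edge ends from vertices of high degree to leaves. A moved edge may land on an edge of another color. That edge then moves in the opposite direction, which starts a chain.

The chain can be arranged to keep every color connected. However long it is, it either changes one edge of the union or changes the degrees of one additional color. A transportation potential pays for either outcome.

### 1.3 From Total to Individual Budgets

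Chains shift length between colors, so bounding each tour takes more work. We start from cycle covers, equalize their lengths, and then merge their cycles. Equalizing requires new edges, which is difficult when the union leaves few pairs unused. We show that a very long color forces the existence of vertices with largely different neighborhoods, and these provide the necessary room.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the shortcutting theorem, Sections 5–7 give the algorithms, and Section 8 lists open problems.

## 2 Related Work

Krarup [16] introduced the peripatetic salesman problem (PSP). For two tours in a metric, Baburin, Gimadi and Korkishko [2] obtained ratio $9/4+\varepsilon$. Ageev and Pyatkin [1] obtained ratio 2, starting from two edge-disjoint spanning trees. Theirs is the closest earlier result, and Theorem 7 extends it to every $k$. We know of no published ratio independent of $k$. De Berg, López Martínez and Spieksma [9] compare two disjoint tours with one optimal tour. Connected regular subgraphs can be approximated within a constant [8], but they need not split into tours.

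**Diverse solutions.** Without lengths, maximally diverse spanning trees can be found exactly [14]. For diverse approximate tours, Gálvez et al. [11] give an algorithm with running time $O^*(k^42^n)$. Learning and sampling approaches appear in [17, 20], and Lo et al. [17] point out that converting trees to tours can ruin their diversity.

**Borrowed techniques.** Reducing the degrees of a single tree by a flow is due to Fekete et al. [10]. Redistributing colored edges between two vertices comes from the theory of graph decompositions, notably Hilton's amalgamations [15] and the switching of Bryant, Horsley and Maenhaut [5]. Pricing parallel copies of edges follows [14]. Our Lagrangian steps follow Ravi and Goemans [18] and the gasoline argument of Berger et al. [4]. Balancing weights among matroid bases is treated in [3], but cycle covers are not the bases of a matroid.

We use the standard polynomial-time algorithms for minimum-cost flow, matroid union and minimum-weight subgraphs with prescribed degrees [19].

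## 3 Problem Statement

Let $V$ be a set of $n\ge5$ points with a rational metric $w$, and let $k\ge2$. A *tour* is a Hamiltonian cycle on $V$. Write $\Delta$ for the largest distance, so that $2\Delta\le\mathrm{OPT}$. All graphs have vertex set $V$ and may have parallel edges, but no loops. Running times are polynomial in $k$ and the input size.

The *diversity* of simple graphs $H_1,\dots,H_k$ is
$$\mathrm{Div}=\sum_{i<j}|H_i\triangle H_j|.$$
As in [11], repetitions are allowed. We return to distinctness at the end of Section 7.

**Definition 1 (Bi-approximation [12]).** Given $c\ge1$, an $(\alpha,\beta)$ bi-approximation returns $k$ tours, each of length at most $\beta c\cdot\mathrm{OPT}$. Their diversity must be at least $1/\alpha$ times that of any $k$ tours of length at most $c\cdot\mathrm{OPT}$ each.

Our goal is $\alpha=1$.

**Definition 2 (Load and overlap).** For graphs $G_1,\dots,G_k$, the *load* $x_e$ of a pair $e$ is its total multiplicity in these graphs. The *overlap* is $Q=\sum_e\binom{x_e}{2}$. The edges of $G_i$ have *color* $i$, and $\deg_i$ denotes degree in $G_i$.

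If the graphs are simple and have $m$ edges each, then
$$\mathrm{Div}=mk(k-1)-2Q.\tag{1}$$
For tours, maximizing diversity therefore means minimizing overlap, and $Q=0$ means edge-disjointness.

**Observation 3.** Let $u,v,y$ be distinct, with $x_{uy}>x_{vy}$. Moving one unit of load from $uy$ to $vy$ does not increase $Q$, and increases the total length by at most $w(uv)$.

Indeed, $Q$ changes by $x_{vy}-(x_{uy}-1)\le0$, and the length bound is the triangle inequality.

## 4 The Reduction: From Trees to Tours

Call a graph *unicyclic* if it is connected and has $n$ edges. It has exactly one cycle, which may consist of two parallel edges.

**Theorem 4 (Simultaneous shortcutting).** Given unicyclic graphs $G_1,\dots,G_k$ with cycles $C_1,\dots,C_k$, one can find in polynomial time $k$ tours with no larger overlap and with total length at most
$$\sum_i\bigl(2w(G_i)-w(C_i)\bigr).$$

We first describe the basic operation. Fix distinct vertices $u,v$. An *arm* is a colored edge with exactly one endpoint in $\{u,v\}$, and its other endpoint is its *tip*. To *flip* an arm is to replace $uy$ by $vy$, or conversely, keeping its color.

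**Lemma 5.** Suppose all colors are connected and $\deg_i(u)>\deg_i(v)$. In polynomial time one can flip a set of arms so that all colors stay connected, color $i$ transfers one unit of degree from $u$ to $v$, and one of the following holds.

- (a) No other degree changes, $Q$ does not increase, and the total length increases by at most $w(uv)$.
- (b) No load changes. One color $j$ with $\deg_j(v)>\deg_j(u)$ transfers one unit of degree from $v$ to $u$, and no other degree changes.

*Proof.* We define two matchings on the arms. Every pair in either matching consists of an arm at $u$ and an arm at $v$.

*Tip pairs.* For each $y$, pair as many arms $uy$ with arms $vy$ as possible.

*Color pairs.* In each color choose a $u$–$v$ path. If it has more than one edge, pair its first and last edges. Then pair as many remaining arms of this color at $u$ with arms of this color at $v$ as possible.

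Flipping both arms of a tip pair preserves all loads. Flipping both arms of a color pair preserves all degrees in every color.

Since $\deg_i(u)>\deg_i(v)$, some arm $a_0$ of color $i$ at $u$ has no color partner. Its component in the union of the two matchings is a path $a_0,a_1,\dots,a_r$. The arms on this path are alternately at $u$ and at $v$. The links are alternately tip pairs and color pairs, starting with a tip pair. Flip all these arms.

If $r$ is even, then $a_r=uy$ has no tip partner, so $x_{uy}>x_{vy}$. The arms $a_0,\dots,a_{r-1}$ form tip pairs, and $a_1,\dots,a_r$ form color pairs. Observation 3 gives (a).

If $r$ is odd, the flipped arms form tip pairs, so no load changes. The arm $a_r$ is at $v$ and has no color partner, so its color $j$ has $\deg_j(v)>\deg_j(u)$. The arms $a_1,\dots,a_{r-1}$ form color pairs. This gives (b).

In each color, the chosen $u$–$v$ path is either untouched or has both end edges flipped. Hence $u$ and $v$ remain connected. Every other vertex still has a path to $\{u,v\}$, so the color is connected. ∎

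*Proof of Theorem 4.* For a unicyclic graph $G$, consider flows in the complete digraph on $V$ with net outflow $\deg_G(z)-2$ at each vertex $z$. Let $\tau(G)$ be the minimum cost of such a flow under $w$. It depends only on the degrees and has three properties.

1. We have $\tau(G)\le w(G)-w(C)$, where $C$ is the cycle of $G$. To see this, send one unit along every edge outside $C$, directed away from $C$.
2. Transferring one unit of degree between $u$ and $v$ increases $\tau$ by at most $w(uv)$.
3. If $G$ is not 2-regular, we can find $u,v$ with $\deg_G(u)\ge3$ and $\deg_G(v)=1$ such that transferring one unit of degree from $u$ to $v$ decreases $\tau$ by at least $w(uv)$. Indeed, by the triangle inequality some optimal integral flow uses only arcs that go directly from supplies to demands. Take any arc $(u,v)$ that it uses, and remove one unit from it.

While some color $i$ is not 2-regular, choose $u,v$ for it by property 3 and apply Lemma 5. Every color stays unicyclic and $Q$ never increases. Consider the potential
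$$\Phi=\sum_j\bigl(w(G_j)+\tau(G_j)\bigr).$$
In each step $\tau(G_i)$ falls by at least $w(uv)$. In case (a), the only other change is in the total length, which grows by at most $w(uv)$. In case (b), the total length is unchanged and one $\tau(G_j)$ grows by at most $w(uv)$. Thus $\Phi$ never increases.

For termination, consider $\sum_j\sum_z|\deg_j(z)-2|$, which is initially at most $2kn$. The contribution of color $i$ falls by 2. In case (b), color $j$ transfers a unit from a larger degree to a smaller one, so by convexity its contribution does not grow. Hence there are at most $kn$ steps.

At the end every color is connected and 2-regular, and so is a tour. The total length equals the final value of $\Phi$, and property 1 bounds its initial value. ∎

By the triangle inequality, every edge $e$ of a cycle $C$ satisfies
$$w(C)\ge2w(e).\tag{2}$$
An edge added to a tree is therefore free in the bound of Theorem 4.

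**Corollary 6 (Lossless shortcutting).** Any $k$ spanning trees can be converted in polynomial time into $k$ tours with at least the same diversity and at most twice the total length. If $k\le(n-1)/2$, the overlap does not increase either.

*Proof.* To each tree in turn, add a pair of smallest current load. Then apply Theorem 4. The length bound follows from (2).

Before each addition the total load is less than $kn$, so the chosen pair has load less than $2k/(n-1)$. If $k\le(n-1)/2$, this load is zero. In general, since $n\ge5$, it is an integer less than $k/2$, and hence at most $(k-1)/2$. So $2Q$ grows by at most $k(k-1)$. In (1), this is offset by the increase of $m$ from $n-1$ to $n$. ∎

**Remark.** The factor 2 in Corollary 6 is best possible for every $k$. Take two tiny clusters of $2k$ points each, far apart. There are $k$ edge-disjoint spanning trees that each cross the gap once, while every tour crosses it at least twice.

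## 5 Application 1: The Peripatetic Salesman Problem

Counting edges shows that $k$ edge-disjoint tours can exist only if $k\le(n-1)/2$.

**Theorem 7.** Metric PSP has a polynomial-time 2-approximation for all $k\le(n-1)/2$, with $k$ part of the input.

*Proof.* In this range the complete graph contains $k$ edge-disjoint spanning trees. Compute such trees of minimum total length by matroid union [7]. Their length is at most the PSP optimum, because deleting one edge from each optimal tour leaves $k$ disjoint trees. Corollary 6 converts them into tours with overlap zero and at most twice the length. ∎

## 6 Application 2: Diverse Tours under a Total Budget

**Theorem 8.** Given $B\ge k\cdot\mathrm{OPT}$, one can find in polynomial time $k$ tours of total length at most $2B$ that are at least as diverse as any $k$ tours of total length at most $B$.

To make overlap linear, let $\widehat E$ contain $k$ copies of each pair $e$. The copies have length $w(e)$ and *prices* $0,1,\dots,k-1$. The price $p(F)$ of a set $F\subseteq\widehat E$ is at least its overlap, with equality when $F$ uses the cheapest copies.

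**Lemma 9 (Lagrangian relaxation).** Let $\mathcal F$ be a family of subsets of $\widehat E$ over which linear functions can be minimized in polynomial time. Suppose some member has length at most $b$, and let $q$ be the least price of such a member. In polynomial time one can find either

- a member of length at most $b$ and price $q$, or
- a number $\lambda>0$ and two minimizers $X,Y\in\mathcal F$ of $p+\lambda w$ with $w(X)\le b<w(Y)$.

In the second case, every $F\subseteq\widehat E$ with $(p+\lambda w)(F)\le(p+\lambda w)(X)$ and $w(F)\ge b$ has $p(F)\le q$.

*Proof.* The function $\lambda\mapsto\min_{F\in\mathcal F}(p+\lambda w)(F)$ on $\lambda>0$ is concave and piecewise linear. Its pieces have distinct integer intercepts between $0$ and $p(\widehat E)$. So there are polynomially many, and standard parametric search lists them with a minimizer for each.

The slopes are the lengths of these minimizers, and the last slope is at most $b$. If the first slope is also at most $b$, return its minimizer, which has minimum price. Otherwise take the breakpoint at which the slope first becomes at most $b$. The final claim follows from
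$$p(F)+\lambda b\le(p+\lambda w)(X)\le q+\lambda b.\qquad∎$$

*Proof of Theorem 8.* Fix $k$ tours of total length at most $B$ with minimum overlap $Q^*$. Suppose first that we know their longest edge $e^*$. Delete from $\widehat E$ all longer edges, and also the copy of $e^*$ of price zero.

Let $\mathcal F$ consist of the sets of remaining copies that split into one spanning tree and $k-1$ unicyclic graphs. Unicyclic graphs are the bases of the matroid of edge sets with at most one cycle. By matroid union, $\mathcal F$ is the family of bases of a matroid, and we can optimize over it and split its members in polynomial time. The fixed tours, with one copy of $e^*$ removed, give a member of price $Q^*$ and length at most $b=B-w(e^*)$.

Apply Lemma 9. In its second case, walk from $X$ to $Y$ by single exchanges through minimizers of $p+\lambda w$. This is possible because the minimum-weight bases of a matroid are the bases of another matroid. Stop at the first base of length at least $b$. An exchange adds at most $w(e^*)$, so in both cases we obtain $F\in\mathcal F$ with $w(F)\le B$ and $p(F)\le Q^*$.

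Split $F$ and add the price-zero copy of $e^*$ to the tree. The overlap is at most $Q^*$. By (2), Theorem 4 gives tours of total length at most
$$2\bigl(B+w(e^*)\bigr)-2w(e^*)=2B.$$

Since $e^*$ is unknown, we try every pair, skipping those for which $\mathcal F$ has no member of length at most $b$. Every remaining trial satisfies the length bound, and we return the result of least overlap. ∎

## 7 Application 3: Diverse Approximate Tours

We now bound each tour separately, as Definition 1 requires. We flip arms again, but start from cycle covers instead of trees.

**Theorem 10.** Given $L\ge\mathrm{OPT}$, let $D$ be the largest diversity of $k$ tours of average length at most $L$. Each of the following can be found in polynomial time.

- (a) If $k\le(n-2)/4$: $k$ tours with diversity at least $D$, each of length at most $L+5.5\,\mathrm{OPT}$.
- (b) For every $k$: $k$ tours with diversity at least $D-\frac{32}{n-3}\binom k2$, each of length at most $L+5.5\,\mathrm{OPT}$.
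- (c) For every $k$: $k$ tours with diversity at least $D$, each of length at most $643L$.

A *cover* is a 2-regular graph, in which cycles of length two are allowed. By orienting its cycles, we also view a cover as a permutation $\pi$ of $V$ without fixed points.

### 7.1 Finding and Merging Covers

**Lemma 11.** Let $Q^*$ be the least overlap of $k$ tours of average length at most $L$. One can find in polynomial time $k$ covers with overlap at most $Q^*$ and total length at most $kL+2\Delta$.

*Proof.* It suffices to find a $2k$-regular graph with these bounds. An Eulerian orientation turns it into a $k$-regular bipartite graph between tails and heads. This splits into $k$ perfect matchings, which are covers.

Apply Lemma 9 to the $2k$-regular subsets of $\widehat E$ with $b=kL$, so that $q\le Q^*$. Only the second case needs work. Since $X$ and $Y$ have equal degrees, $X\triangle Y$ splits into closed alternating trails. Switching $X$ along one trail cannot decrease $p+\lambda w$. These changes sum to zero, so each is zero.

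Switch the trails one after another, in steps that remove an edge of $X$ and insert the next edge of $Y$. A cyclic sequence with sum zero has a rotation whose partial sums are all nonpositive. Start each trail at such a position, so that $p+\lambda w$ never exceeds its value at $X$. Stop as soon as the length is at least $kL$. The current set has length at most $kL+\Delta$ and, by Lemma 9, price at most $Q^*$.

If this set is not regular, then one vertex $u$ has degree $2k+1$, one vertex $v$ has degree $2k-1$, and all others have degree $2k$. Some $y\notin\{u,v\}$ then has $x_{uy}>x_{vy}$, and Observation 3 finishes the proof. ∎

**Lemma 12.** Any $k$ covers can be turned in polynomial time into $k$ tours, with no increase in overlap, so that the length of each grows by at most $3\,\mathrm{OPT}$.

*Proof.* We define a *merge* at two vertices $u,v$. In each color, deleting $u$ and $v$ from the cycles through them leaves at most two paths. Each path is attached by two arms, and we pair these two arms. Separately, for each $y$, pair up all arms with tip $y$ arbitrarily, leaving at most one over.

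The union of two matchings is bipartite. So we can reattach the arms with one arm of every pair at $u$ and the other at $v$. For each $y$, the loads $x_{uy}$ and $x_{vy}$ keep their sum and now differ by at most one, so $Q$ does not increase.

In each color, the number of paths plus the number of edges $uv$ is two, and each path now joins $u$ to $v$. Thus the vertices of the cycles through $u$ and $v$ now form a single cycle.

Let $v_1,\dots,v_n$ be a tour of length at most $1.5\,\mathrm{OPT}$ [6], and put $v_{n+1}=v_1$. Merge at $(v_1,v_t)$ for $t=2,\dots,n$ in this order. Every color becomes a tour.

To bound its length, let $w_t$ measure edges as if $v_1$ were located at $v_t$. Then $w_1=w_{n+1}=w$. The merge at $(v_1,v_t)$ preserves the $w_t$-length of every color. Since $v_1$ has degree two, passing from $w_t$ to $w_{t+1}$ adds at most $2w(v_tv_{t+1})$. These increments sum to at most $3\,\mathrm{OPT}$. ∎

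### 7.2 Balancing Covers

For two covers $\pi_h,\pi_j$, put $\sigma=\pi_j^{-1}\pi_h$. To *exchange* them on $I\subseteq V$ is to swap $\pi_h(z)$ and $\pi_j(z)$ for all $z\in I$. This preserves loads. It produces two covers whenever $\pi_h(I)=\pi_j(I)$, that is, whenever $I$ is a union of cycles of $\sigma$.

For $u,v$ on one cycle of $\sigma$, let $[u,v)$ consist of $u,\sigma(u),\dots$ up to but excluding $v$, with $[u,u)=\emptyset$. If $u\ne v$, then $I=[u,v)$ satisfies
$$\pi_h(I)=\pi_j(I-u+v).\tag{3}$$

The first balancing lemma repairs this mismatch by the counting argument familiar from Ore's theorem.

**Lemma 13.** Let $\mu=\lfloor(4k-2)/(n-3)\rfloor$. Any $k$ covers of average length $A$ can be turned in polynomial time into $k$ covers of length at most $A+4\Delta$ each, while $Q$ grows by at most $2(k-1)\mu$.

*Proof.* We first describe a *repair*. Suppose every color is an injective partial map without fixed points, and one color $f$ maps $V-s$ onto $V-y$. At least $n-3$ vertices $a\notin\{s,y\}$ have $f(a)\ne s$. The sum of $x_{s f(a)}+x_{ay}$ over these vertices is at most $4k-2$, because $s$ and $y$ each have total degree at most $2k-1$. Choose $a$ for which this quantity is at most $\mu$.

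Replace the arc $a\to f(a)$ by $s\to f(a)$ and $a\to y$. The color becomes a cover, and its length grows by at most $2\Delta$. The two new arcs lie on different pairs, so $Q$ grows by at most $\mu$.

We maintain a set of *active* colors of average length at most $A$. Initially all colors are active. Suppose an active color $h$ has length greater than $A+4\Delta$, and pick an active color $j$ of length at most $A$.

List the cycles of $\sigma$ one after another, each in cyclic order, as $z_1,\dots,z_n$. Let $f_t$ and $g_t$ be the maps obtained from $\pi_j$ and $\pi_h$, respectively, by exchanging on $\{z_1,\dots,z_t\}$. Since $f_0=\pi_j$ and $f_n=\pi_h$, there is a least $t\ge1$ with $w(f_t)\ge A+2\Delta$. For this $t$,
$$w(f_{t-1})<A+2\Delta,\qquad w(g_t)\le w(\pi_h)+w(\pi_j)-A-2\Delta.$$

If $z_t$ ends a cycle, both maps are covers and $w(f_t)<A+3\Delta$.

Otherwise, let $u$ be the first vertex of its cycle. By (3), $f_t$ takes the value $\pi_h(z_t)$ twice, misses $\pi_j(u)$, and takes every other value once. For $g_t$ these two values have the opposite roles. Delete from $f_t$ the arc leaving $z_t$, so that what remains is contained in $f_{t-1}$. Delete from $g_t$ one arc entering $\pi_j(u)$. Then repair both colors.

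In either case color $j$ now has length at most $A+4\Delta$, and we make it inactive. Color $h$ now has length at most $w(\pi_h)+w(\pi_j)-A$, so the active average remains at most $A$. There are at most $k-1$ rounds, each with at most two repairs. ∎

When $k>(n-2)/4$, repairs may create overlap. The next lemma avoids them. We have not optimized its constant.

**Lemma 14.** Any $k$ covers of average length $A$ can be turned in polynomial time into $k$ covers of length at most $256(A+2\Delta)$ each, with no increase in overlap.

*Proof.* Put $\Lambda=A+2\Delta$, and call a color *light* if its length is at most $4\Lambda$.

**Claim.** Suppose the current average length is at most $\Lambda$ and color $h$ has length $W>256\Lambda$. Then we can find a light color $j$ and replace $\pi_h,\pi_j$ by two covers of length at least $5\Lambda$ each, so that $Q$ does not increase and the total length grows by at most $2\Delta$.

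The claim implies the lemma. The quantity $\sum_i\max\{w(\pi_i)-5\Lambda,0\}$ is initially at most $kA$. One application of the claim decreases it by at least
$$(W-5\Lambda)-(W+4\Lambda+2\Delta-10\Lambda)=A.$$
So there are at most $k$ applications, and throughout them the average stays at most $A+2\Delta$.

To prove the claim, let $\ell(z)=w(z\,\pi_h(z))$, so that $\ell(V)=W$. Call $I\subseteq V$ *balanced* if $5\Lambda\le\ell(I)\le W-5\Lambda$. After an exchange on a balanced set, both colors have length at least $5\Lambda$.

Suppose that for some light $j$, every cycle of $\pi_j^{-1}\pi_h$ has $\ell$-weight at most $W-5\Lambda$. Then either one cycle is balanced, or all have weight below $5\Lambda$ and a greedy union of them is balanced. Exchanging on this set proves the claim.

We may therefore assume that for each light $j$, the permutation $\pi_j^{-1}\pi_h$ has a cycle $Z_j$ with $\ell(Z_j)>W-5\Lambda$. Independently draw vertices $u,v$ from the distribution $\ell/W$ and a uniformly random color $j$.

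*Step 1: the segment is usually balanced.* Fix a light $j$. The probability that $u\notin Z_j$ is less than $5\Lambda/W$. Given $u\in Z_j$, lay out $Z_j$ on the real line from $0$, starting with $u$ and giving each vertex $z$ an interval of length $\ell(z)\le\Delta$. Every point of $[5\Lambda+\Delta,\,W-5\Lambda]$ lies in the interval of a vertex $v$ for which $[u,v)$ is balanced. Hence, except with probability at most
$$\frac{15\Lambda+\Delta}{W}<\frac1{16},$$
both $u$ and $v$ lie in $Z_j$ and $[u,v)$ is balanced.

*Step 2: the vertices are often far apart.* Let $\rho(z)=\frac1k\sum_yx_{zy}w(zy)$, so that $\sum_z\rho(z)\le2\Lambda$. Call $u,v$ *far* if $w(uv)>16\max\{\rho(u),\rho(v)\}$.

Fix $v$, and write $d(z)=w(zv)$ and $U=\{z:d(z)\le16\rho(z)\}$. The triangle inequality gives
$$\ell(z)\le d(\pi_h(z))-d(z)+32\rho(z)\quad\text{for }z\in U,$$
$$-\ell(z)\le d(\pi_h(z))-d(z)\quad\text{for }z\notin U.$$
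When we sum over all $z$, the $d$ terms cancel because $\pi_h$ is a permutation. Thus $\ell(U)-\ell(V\setminus U)\le64\Lambda<W/4$, and so $\Pr[u\notin U]\ge3/8$.

Now sort the vertices by increasing $\rho$, and assign them consecutive subintervals of $[0,1)$ of lengths $\ell/W$. Generate $u$ and $v$ from independent uniform points $s$ and $t$. Given $t$, the event that $s>t$ and $u\notin U$ has probability at least $3/8-t$. On this event $\rho(u)\ge\rho(v)$, so the pair is far. By symmetry between $s$ and $t$,
$$\Pr[u,v\text{ are far}]\ge2\int_0^{3/8}\Bigl(\frac38-t\Bigr)dt=\frac9{64}.$$

*Step 3: far vertices leave room.* Call $j$ *free* for distinct $u,v$ if the vertices $y=\pi_j(u)$ and $y'=\pi_j(v)$ lie outside $\{u,v\}$ and satisfy
$$x_{uy}>x_{vy},\qquad x_{vy'}>x_{uy'}.$$
Put $N=\sum_{z\notin\{u,v\}}\min\{x_{uz},x_{vz}\}$. At most $x_{uv}$ colors use the pair $uv$. Among the other colors, at most $N$ violate each inequality. So at most $x_{uv}+2N$ colors are not free.

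For a far pair, the triangle inequality gives
$$(N+2x_{uv})\,w(uv)\le k\bigl(\rho(u)+\rho(v)\bigr)<\frac k8\,w(uv).$$
Hence fewer than $k/4$ colors are not free. Since the average length is at most $\Lambda$, at most $k/4$ colors are not light.

By Steps 2 and 3, $j$ is light and free with probability at least $9/128>1/16$. By Step 1, there is therefore a triple $(u,v,j)$ for which $j$ is light and free, $u,v\in Z_j$, and $I=[u,v)$ is balanced. We find one by enumeration.

Swap the values $\pi_j(u)$ and $\pi_j(v)$ to obtain a cover $\pi_j'$. By Observation 3, applied at the distinct tips $y$ and $y'$, the overlap does not increase and the length grows by at most $2\Delta$. By (3), $\pi_j'(I)=\pi_h(I)$. Exchanging $\pi_j'$ and $\pi_h$ on $I$ proves the claim. ∎

### 7.3 The Bi-approximation

*Proof of Theorem 10.* Since $k\ge2$, Lemma 11 gives covers with overlap at most $Q^*$ and average length $A\le L+\Delta$.

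For (a) and (b), apply Lemma 13 and then Lemma 12. Each tour has length at most
$$L+5\Delta+3\,\mathrm{OPT}\le L+5.5\,\mathrm{OPT}.$$
By (1), the diversity is at least $D-4(k-1)\mu\ge D-\frac{32}{n-3}\binom k2$. If $k\le(n-2)/4$, then $\mu=0$.

For (c), apply Lemma 14 and then Lemma 12. The overlap stays at most $Q^*$. Since $2\Delta\le\mathrm{OPT}\le L$, each tour has length at most $256(L+3\Delta)+3\,\mathrm{OPT}\le643L$. ∎

**Corollary 15.** Diverse $c$-approximate metric tours admit a polynomial-time $(1,\,1.5+5.5/c)$ bi-approximation when $k\le(n-2)/4$, and a $(1,965)$ bi-approximation for every $k$.

*Proof.* Let $L$ be $c$ times the length of a Christofides tour, so that $c\cdot\mathrm{OPT}\le L\le1.5c\cdot\mathrm{OPT}$. Apply Theorem 10(a) or (c). ∎

**Corollary 16.** Minimizing the longest of $k$ edge-disjoint metric tours can be approximated in polynomial time within $6.5$ when $k\le(n-2)/4$, and within $643$ for every $k\le(n-1)/2$.

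*Proof.* Scale the lengths to integers. Call an integer $L$ successful if the relevant algorithm of Theorem 10 returns disjoint tours, each within the stated factor of $L$. Every $L$ at or above the optimum is successful. Bisection finds a successful $L$ whose predecessor is not, and this $L$ is at most the optimum. ∎

**Self-avoidance.** If $k\le(n-2)/4$, the tours can also be made pairwise distinct, as in [12], by adding at most OPT to each. Process them in turn, writing $z^+$ for the successor of $z$ in the current tour. Fix a vertex $u$. Since $n-1>4k$, some $a\ne u$ has $x_{ua}=x_{u^+a^+}=0$. Replace $uu^+$ and $aa^+$ by $ua$ and $u^+a^+$. The result is a tour that is longer by at most $2\Delta$, and the overlap does not increase. Its new edges belong to no other tour, and later steps insert only unused pairs.

## 8 Conclusion

For metric tours, optimal sum diversity can be matched in polynomial time at a constant-factor loss in length. For total length the factor is 2, the same as for shortcutting a single tree. Three questions remain.

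- Can the parity correction of Christofides be carried out in all colors at once, giving a ratio below 2 for metric PSP?
- Can each tour have length $L+O(\mathrm{OPT})$, with no loss in diversity, when $k>(n-2)/4$?
- Do similar results hold for asymmetric metrics or for Max-TSP?
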